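# Near-Optimal Regret for Preference Transfer, Beyond the Continuous Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately preferences can be transferred between recommender services in polynomial time. The task is to select $K$ candidates whose empirical distribution is close to a source distribution. Sato (2025) obtained regret $O(K^{-1/2})$ in maximum mean discrepancy (MMD) against the best selection. For the Gaussian kernel on a cube of fixed dimension, we obtain regret $O(K^{-1}e^{-(\ln K)^c})$ with $c>0$. This is below the $\Theta(1/K)$ gap of the continuous relaxation, and below the rates of kernel thinning. For arbitrary kernels bounded by $B$, we obtain $\sqrt{B/K}$ and show that any smaller leading constant is NP-hard to achieve. We also determine the optimal polynomial-time exponents for the Wasserstein distance and for Sobolev classes of kernels. All our algorithms are deterministic.

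## 1 Introduction

A newcomer to a recommender service often has a long history on another service. Sato [1] proposed that such a user rate $K$ items on the new service so as to imitate that history. His algorithm, Pretender, solves a convex relaxation and rounds it at random. Its main guarantees bound the *regret*, which is the excess distance to the source distribution over that of the best $K$ ratings. The bounds are $2\sqrt{2B/K}+\epsilon$ for MMD and $O(K^{-1/(d+3)})$ for the Wasserstein distance [1, Corollary 3.6 and Theorem 3.15]. Here $d$ counts the features only. The dimension in [1] also counts the label.

In neighbouring problems, thinning methods reach error $\tilde O(1/K)$ for the Gaussian kernel [2, 3, 4]. However, these analyses, like that of [1], compare the output with a fractional weighting of the candidates. No such comparison can give $o(1/K)$ in the worst case (Proposition 4.2). Our main theorem passes this barrier.

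The table summarizes our results, with $\theta=(d+1)(d+2)$ and any $\eta>0$. The last column assumes the Exponential Time Hypothesis (ETH) in the first row and P ≠ NP elsewhere. The MMD lower bounds concern the stated class of kernels.

| Distance | Regret in [1] | Our regret | Impossible in polynomial time |
|---|---|---|---|
| MMD, fast expansion (e.g., Gaussian) | $O(K^{-1/2})$ | $O(K^{-1}e^{-(\ln K)^{1/\theta}})$ | $O(K^{-1}e^{-(\ln K)^{1/d+\eta}})$ |
| MMD, bounded kernel | $2\sqrt{2B/K}+\epsilon$ | $\sqrt{B/K}$ | $(1-\eta)\sqrt{B/K}$ |
| MMD, Sobolev order $d/2<s<d$ | $O(K^{-1/2})$ | $O(K^{-s/d})$ | $cK^{-s/d}$ for some $c>0$ |
| MMD, Sobolev order $s>d$ | $O(K^{-1/2})$ | $O(K^{-1})$ | $O(K^{-1-\eta})$ |
| Wasserstein, $d\ge2$ | $O(K^{-1/(d+3)})$ | $7\sqrt d\,K^{-1/d}$ | $O(K^{-1/d-\eta})$ |

We make three contributions:

- We give a polynomial-time algorithm with regret $o(1/K)$ for the Gaussian kernel, which is the kernel used in the experiments of [1].
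- We improve both main guarantees of [1] under their original assumptions.
- We prove matching or nearly matching computational lower bounds.

## 2 Problem Setting

A point consists of a feature vector and a binary label. Let $\mathcal D$ be either MMD or the 1-Wasserstein distance $W_1$.

> **Problem (Preference Transfer).**
> **Input:** Candidates $x_1,\dots,x_N$, the uniform distribution $\mu_S$ on $n$ source points, and an integer $1\le K\le N$.
> **Output:** A *selection*, that is, $z\in\{0,1\}^N$ with $K$ ones, for which $\mathcal D(\mu^z,\mu_S)$ is small. Here $\mu^z=\frac1K\sum_jz_j\delta_{x_j}$.

Let $\mathrm{OPT}$ be the minimum over selections. The regret of $z$ is $\mathcal D(\mu^z,\mu_S)-\mathrm{OPT}$. The continuous relaxation minimizes over
$$\mathcal P=\{p\in[0,1]^N:\textstyle\sum_jp_j=K\}$$
and has value $\mathrm{OPT}^{\rm cont}\le\mathrm{OPT}$. We write $p(C)=\sum_{j\in C}p_j$ and $\mathcal X_d=[0,1]^d\times\{0,1\}$.

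In [1], every target item appears as a candidate with both labels. Our upper bounds allow arbitrary candidate lists, and our lower bounds use lists of that special form.

We take all input numbers to be rational. Irrational kernel values or distances can be approximated to polynomially many bits, keeping the Gram matrix positive semidefinite. We omit the resulting exponentially small error.

There are two obstacles:

- **Candidates cannot be reused.** A rounding error can be repaired only by adding an unused candidate or removing a used one.
- **The optimum is unknown.** The only readily computed benchmark is $\mathrm{OPT}^{\rm cont}$, which is too weak for our main theorem.

## 3 Selection Algorithms

We begin with a rounding tool and then treat each distance. For a kernel $k$ with feature map $\phi$, put
$$v_j=\phi(x_j),\qquad Vp=\sum_jp_jv_j,\qquad t=K\int\phi\,d\mu_S,\qquad g(p)=\|Vp-t\|.$$
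Then $g(p)=K\cdot\mathrm{MMD}(\mu^p,\mu_S)$, and the relaxation is a convex quadratic program.

### 3.1 Rounding

The following lemma is classical in discrepancy theory [5, 6].

**Lemma 3.1.** *Let $p\in[0,1]^N$ and $a_1,a_2,\ldots\in\mathbb R^N$. In polynomial time, without changing the integral coordinates of $p$, we can find:*

*(a) for any $q\le N$, a vector $p'\in[0,1]^N$ with at most $q$ fractional coordinates and $\langle a_i,p'-p\rangle=0$ for $i\le q$;*

*(b) a vector $z\in\{0,1\}^N$ with $|\langle a_i,z-p\rangle|\le i\|a_i\|_\infty$ for every $i$. If $a_1=\mathbf 1$ and $p\in\mathcal P$, then $z$ is a selection.*

*Proof.* For (a), take a vertex of the polytope defined by the linear constraints. For (b), apply (a) successively with $q=N,N-1,\dots,0$. The $i$th inner product is unchanged through step $q=i$, and at most $i$ coordinates move afterwards. The case $i>N$ is trivial. If $a_1=\mathbf 1$ and the sum is an integer, step $q=1$ leaves no fractional coordinate. Each polytope is described by the original data and some fixed binary coordinates, so bit lengths remain polynomial. ∎

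### 3.2 Selection for the Gaussian Kernel

**Assumption 3.2 (Fast Expansion).** There are constants $A>0$ and $d\in\mathbb Z_+$ such that
$$\phi(x)=\sum_{i\ge1}m_i(x)w_i,\qquad m_1\equiv1,\qquad |m_i|\le1,\qquad \|w_i\|\le\omega_i:=Ae^{-i^{1/d}/A}.$$
The values $m_i(x_j)$ can be computed in time polynomial in $i$ and the input size.

**Proposition 3.3.** *The Gaussian kernel on $\mathcal X_d$ with any fixed bandwidth $\sigma$ satisfies Assumption 3.2.*

*Proof.* Let $(\zeta,\zeta')\sim N(0,\sigma^{-2}I_{d+1})$. Use the feature map $\phi(\mathbf x,y)=e^{\mathrm i\langle\zeta,\mathbf x\rangle+\mathrm i\zeta'y}$ into $L^2$, viewed as a real Hilbert space. Expand it in the functions $\mathbf x^\alpha\mathbf 1[y=y']$. The coefficient $(\mathrm i\zeta)^\alpha e^{\mathrm i\zeta'y'}/\alpha!$ has norm at most $(\sqrt2/\sigma)^{|\alpha|}/\sqrt{\alpha!}=O(e^{-|\alpha|})$. There are at most $2(u+1)^d$ terms of degree at most $u$. Order the terms by degree and prepend $m_1=1$ with $w_1=0$. ∎

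**Theorem 3.4 (Main Theorem).** *Suppose Assumption 3.2 holds, and let $\theta=(d+1)(d+2)$. For every integer $Q\ge3$, a selection with regret*
$$O\!\left(\frac{(\ln Q)^{2d+2}}{QK}\right)$$
*can be found in time $\exp(O((\ln Q)^\theta))$ times a polynomial in the input size. In particular, in polynomial time we can find a selection with*
$$\mathrm{MMD}(\mu^z,\mu_S)\le\mathrm{OPT}+O\!\left(K^{-1}e^{-(\ln K)^{1/\theta}}\right).$$
*The implied constants depend only on $A$ and $d$.*

The idea is to strengthen the relaxation with a few integer variables. These make the leading part of the rounding error an integer combination of a few candidates, so that it can be cancelled exactly.

**Parameters.** Let $\varepsilon=1/Q$ and $\beta=\ln Q$. Choose $r=O(\beta^d)$, $r\ge1$, with $\sum_{i>r}i\omega_i\le\varepsilon$. The *type* of candidate $j$ is
$$\tau_j=(\lfloor Qm_i(x_j)\rfloor)_{i\le r}.$$
There are at most $T=(2Q+1)^r$ types. Let $J_\lambda$ be the set of candidates of type $\lambda$.

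Let $\ell$ be the largest integer with $2^\ell\le(2\ell Q+1)^r$. Let $b$ be the least positive integer with $\varepsilon2^b\ge(4rbQ+1)^r$. Set $H=2T\,2^b(3\ell+8Tb)$. Each of $\ell$, $b$, $\ln T$ and $\ln H$ is $O(r\ln(rQ))=O(\beta^{d+1})$.

The algorithm has four steps.

1. (**Initial Selection**) Solve the relaxation. Round it to $z^0$ by Lemma 3.1(b), with $a_i=(m_i(x_j))_j$.
2. (**Enumeration**) Try every set $\Lambda$ of at most $\ell$ types. For each $j$, find a representation $\tau_j=\sum_{\lambda\in\Lambda}c_{\lambda j}\lambda$ with $c_{\lambda j}\in\{0,\pm1\}$, if one exists. Let $R$ consist of the candidates without one, and put $c_{\lambda j}=0$ for $j\in R$. Build the list $\mathcal Y$ of Lemma 3.6.
3. (**Mixed-Integer Optimization**) For each $y\in\mathcal Y$, minimize $g(p)$ to additive error $O(\varepsilon)$ subject to
$$p\in\mathcal P,\quad p_R=y,\quad \langle c_\lambda,p\rangle\in\mathbb Z,\quad 3\ell\le p(J_\lambda)\le|J_\lambda|-3\ell\quad(\lambda\in\Lambda).\tag{1}$$
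4. (**Rounding and Repair**) Round each solution by Lemma 3.7. Return the best selection found.

Call a type *flexible* for a selection if at least $3\ell$ of its candidates are selected and at least $3\ell$ are unselected. The first lemma shows that few decisions are needed outside the flexible types.

**Lemma 3.5.** *There is a selection $\bar z$ with $g(\bar z)\le K\cdot\mathrm{OPT}+O(b\varepsilon)$ that differs from $z^0$ on at most $H$ candidates whose types are not flexible for $\bar z$.*

*Proof sketch.* We move an optimal selection a small fraction of the way towards $z^0$. This makes every type with many disagreements flexible. A pigeonhole argument finds a fraction at which the move can be made integral at little cost. See Appendix A. ∎

**Lemma 3.6.** *For any $R\subseteq[N]$, a list $\mathcal Y\subseteq\{0,1\}^R$ with the following property can be built in time $\exp(O(\beta^{(d+1)^2}))$ times a polynomial. For each binary $y$ within Hamming distance $H$ of $z^0_R$, some $y'\in\mathcal Y$ has the same number of ones and satisfies $\|V(y-y')\|=O(\varepsilon)$.*

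*Proof sketch.* We run a dynamic program on a longer and finer truncation of the expansion. See Appendix B. ∎

**Lemma 3.7.** *Any $p$ satisfying (1) can be rounded in polynomial time to a selection $z$ with $\|V(z-p)\|=O(\ell^2\varepsilon)$.*

*Proof sketch.* After applying Lemma 3.1, the error in the sum of types is a small integer combination of $\Lambda$. The last constraint in (1) leaves enough candidates to cancel it. See Appendix C. ∎

Appendix D combines the three lemmas to prove Theorem 3.4.

### 3.3 Selection for General Kernels

We next assume only that the kernel is bounded, as in [1].

**Theorem 3.8.** *If $k(x,x)\le B$, then in polynomial time we can find a selection with*
$$\mathrm{MMD}(\mu^z,\mu_S)^2\le(\mathrm{OPT}^{\rm cont})^2+B/K.$$
*In particular, its regret is at most $\sqrt{B/K}$.*

The proof derandomizes pivotal sampling [7]. The underlying variance inequality is due to Chauvet and Ruiz-Gazen [8].

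*Proof.* We prove the following by induction on $N$. Given any vectors $v_j,t$ and any $p\in[0,1]^N$ with integer sum, we can find a binary $z$ with the same sum and
$$\|Vz-t\|^2-\sum_jz_j\|v_j\|^2\le\|Vp-t\|^2.\tag{2}$$
The theorem follows by taking the optimal $p\in\mathcal P$ and dividing by $K^2$.

The case $N=0$ is trivial. If some $p_j$ is integral, fix $z_j=p_j$, subtract $p_jv_j$ from $t$, and recurse. Otherwise $N\ge2$, and there are two cases.

Suppose $p_1+p_2\le1$. Replace the first two vectors by $\bar v=(p_1v_1+p_2v_2)/(p_1+p_2)$, with weight $p_1+p_2$, and recurse. The left side of (2) is affine in each selected vector. So if $\bar v$ is selected, one of $v_1,v_2$ can replace it without increasing that side.

Suppose $p_1+p_2>1$. Put $a=1-p_1$ and $a'=1-p_2$, so that $a+a'<1$. Let $p'=p+a(e_1-e_2)$ with probability $a'/(a+a')$, and let $p'=p-a'(e_1-e_2)$ otherwise. Let $J$ be the coordinate that becomes one. Since $\mathbb Ep'=p$, the Cauchy–Schwarz inequality gives
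$$\mathbb E\|Vp'-t\|^2-\|Vp-t\|^2=aa'\|v_1-v_2\|^2\le(a+a')(a'\|v_1\|^2+a\|v_2\|^2)\le\mathbb E\|v_J\|^2.$$
Choose an outcome with $\|Vp'-t\|^2-\|v_J\|^2\le\|Vp-t\|^2$. Fix $z_J=1$ and recurse with target $t-v_J$. ∎

Finite smoothness gives intermediate rates.

**Assumption 3.9 (Sobolev Smoothness).** The domain is $\mathcal X_d$. For some constants $s>d/2$ and $A>0$, every $f$ in the unit ball of the reproducing kernel Hilbert space is continuous and satisfies $\|f(\cdot,y)\|_{H^s([0,1]^d)}\le A$ for both labels $y$.

The Matérn kernel with parameter $\nu$ satisfies this with $s=\nu+d/2$ [9].

**Theorem 3.10.** *Under Assumption 3.9, polynomial time suffices for regret $O(K^{-s/d})$ if $s<d$, $O(K^{-1}\ln(2K))$ if $s=d$, and $O(K^{-1})$ if $s>d$.*

*Proof sketch.* We apply Lemma 3.1(a) in dyadic cubes, from fine to coarse, preserving polynomial moments. See Appendix E. ∎

### 3.4 Selection for the Wasserstein Distance

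Here the bound also adapts to the length $n$ of the source history.

**Theorem 3.11.** *Let the domain be $\mathcal X_d$ with the Euclidean distance and $d\ge2$. Let $\kappa=\min_{a\in\mathbb Z}|K-an|$, so that $\kappa\le\min(K,n/2)$. In polynomial time we can find a selection with*
$$W_1(\mu^z,\mu_S)\le\mathrm{OPT}^{\rm cont}+\frac{7\sqrt d\,\kappa^{1-1/d}}{K}\le\mathrm{OPT}+7\sqrt d\,K^{-1/d}.$$

*Proof sketch.* A vertex of the transport linear program leaves at most $\kappa$ units of mass to be rounded. We round them along the dyadic hierarchy. See Appendix F. ∎

For a fixed history, the regret is therefore $O(1/K)$ in every dimension. It is zero when $n$ divides $K$.

## 4 Discussions

### 4.1 Optimality of the Rates

In parts (a)–(c) below, the kernel belongs to the input and the constants in Assumptions 3.2 and 3.9 are fixed.

**Theorem 4.1.** *Fix $\eta\in(0,1)$. Unless P = NP, no deterministic polynomial-time algorithm guarantees the regret in (a), (b) or (d). Unless ETH fails, none guarantees the regret in (c).*

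*(a) $(1-\eta)\sqrt{B/K}$ for kernels bounded by $B$.*

*(b) Under Assumption 3.9, $cK^{-s/d}$ for a suitable constant $c>0$ if $s\le d$, and $O(K^{-1-\eta})$ if $s>d$.*

*(c) $O(K^{-1}\exp(-(\ln K)^{1/d+\eta}))$ under Assumption 3.2.*

*(d) $O(K^{-1/d-\eta})$ for $W_1$ on $\mathcal X_d$, for any fixed $d\ge2$.*

*Proof sketch.* For (a)–(c), we encode Label Cover so that satisfied constraints correspond to cancelling vectors. For (d), we fill the cube with copies of a hard partition problem on a grid. See Appendix G. ∎

### 4.2 The Relaxation Cannot Certify the Main Theorem

**Proposition 4.2.** *For the Gaussian kernel on $\mathcal X_d$ and every odd $K$, there is an instance with $\mathrm{OPT}^{\rm cont}=0$ and $\mathrm{OPT}=\Omega(1/K)$.*

*Proof.* Fix two distinct feature vectors, and place $K$ target items at each. Let the source consist of both vectors with label one. A fractional solution matches it exactly. Every selection has a mass error of at least $1/(2K)$ at each source point. The Gram matrix of the four labelled points is positive definite and does not depend on $K$. ∎

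Step 1 of our algorithm loses $O(1/K)$ (Appendix A), so the worst-case gap is $\Theta(1/K)$.

### 4.3 Limitations

The constants in Theorem 3.4 grow quickly with $d$. We make no claim of practical speed and report no experiments. The best power of $\ln K$ in its exponent is located only between $1/\theta$ and $1/d$. The kernel lower bounds concern classes, so an individual Gaussian or Matérn kernel might admit a better rate. Finally, as in [1], the two labels of an item are separate candidates, and we do not forbid selecting both.

## 5 Related Work

### 5.1 Quadrature and Subset Selection

Kernel thinning [2] and low-rank thinning [4] approximate the empirical distribution of their input. They attain $\tilde O(1/K)$ for the Gaussian kernel, and they beat independent sampling for sufficiently smooth Matérn kernels. The closest MMD result for arbitrary candidates is by Li, Dwivedi and Mackey [3]. For suitable analytic kernels, they obtain excess error $\tilde O(1/\min(K,\sqrt N))$ over the best convex reweighting, with repeated points allowed. Theorem 3.4 instead competes with the best selection, uses no repetitions, and has regret $o(1/K)$.

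Kirk [10] studies kernel discrepancy subset selection and the hardness of solving it exactly. Chanda et al. [11] give submodular guarantees for uniformly weighted prototypes under optimal transport. Our bounds are additive and vanish as $K$ grows. The exponents $1/d$ and $s/d$ are familiar from quantization and quadrature, and multiscale transport estimates go back to Dudley [12]. We show that these exponents, capped at one, also govern polynomial-time regret.

### 5.2 Discrepancy and Integer Programming

Lemma 3.5 adapts the use of pigeonholing on balanced prefix sums from Eisenbrand and Weismantel [13]. Their proximity theorem concerns integer matrices with few rows. Our vectors are real and infinite-dimensional, so discretization errors could accumulate over all $K$ candidates. Lemma 3.7 prevents this. Spanning a set by a maximal dissociated subset, as in Appendix D, is standard in additive combinatorics [14].

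Encoding Label Cover by cancelling vectors follows Arora et al. [15]. Constant-factor hardness at the scale of random colouring is known for discrepancy [16]. Theorem 4.1(a) identifies the exact constant for MMD selection.

## 6 Conclusion

We have established the following results.

- Regret below the gap of the continuous relaxation is attainable in polynomial time for the Gaussian kernel (Theorem 3.4 and Proposition 4.2).
- Assuming P ≠ NP, the best polynomial-time regret has:
  - leading term $\sqrt{B/K}$ for bounded kernels (Theorems 3.8 and 4.1);
  - exponent $\min(s/d,1)$ for Sobolev classes (Theorems 3.10 and 4.1);
  - exponent $1/d$ for the Wasserstein distance with $d\ge2$ (Theorems 3.11 and 4.1).

## References

[1] R. Sato. Solving the cold start problem on one's own as an end user via preference transfer. *TMLR*, 2025.

[2] R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.

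[3] L. Li, R. Dwivedi, and L. Mackey. Debiased distribution compression. *ICML*, 2024.

[4] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[6] J. Beck and J. Spencer. Balancing matrices with line shifts. *Combinatorica*, 1983.

[7] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

[8] G. Chauvet and A. Ruiz-Gazen. A comparison of pivotal sampling and unequal probability sampling with replacement. *Statist. Probab. Lett.*, 2017.

[9] H. Wendland. *Scattered Data Approximation*. Cambridge, 2005.

[10] N. Kirk. A Bayesian approach to low-discrepancy subset selection. arXiv:2602.14607, 2026.

[11] P. Chanda et al. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952, 2026.

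[12] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

[13] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.

[14] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge, 2006.

[15] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[16] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.

[18] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 1987.

[19] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[20] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

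[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[22] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[23] I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

[24] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[25] R. van Bevern et al. Partitioning perfect graphs into stars. *J. Graph Theory*, 2017.

## A Proof of Lemma 3.5

For $\xi\in\mathbb R^N$, write $m_i(\xi)=\sum_j\xi_jm_i(x_j)$. Assumption 3.2 gives
$$\|V\xi\|\le\sum_i\omega_i|m_i(\xi)|.\tag{3}$$
Let $z^*$ be an optimal selection. By Lemma 3.1(b) and (3),
$$g(z^0)\le K\cdot\mathrm{OPT}^{\rm cont}+\sum_ii\omega_i\le g(z^*)+O(1).\tag{4}$$

Let $\xi=z^0-z^*$, with support $D$. For $S\subseteq D$, let $\xi_S$ agree with $\xi$ on $S$ and vanish elsewhere. Partition $D$ into at most $2T$ *classes* according to the type of $j$ and the sign of $\xi_j$.

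**Halving.** Given $S\subseteq D$, apply Lemma 3.1(b) to $\frac12\mathbf 1_S$. Use $a_{2i-1}=(\xi_jm_i(x_j))_j$. Fill the even positions with the class indicators, followed by zero vectors. We obtain a subset $S'\subseteq S$ such that, for every $i$ and every class $C$,
$$|m_i(\xi_{S'})-\tfrac12m_i(\xi_S)|\le2i,\qquad \big||S'\cap C|-\tfrac12|S\cap C|\big|\le4T.$$

**A balanced chain.** Start with $S_0=\emptyset$ and $S_1=D$. In each round, insert between consecutive sets $S_u\subseteq S_{u'}$ the set
$$S_{(u+u')/2}=S_u\cup(S_{u'}\setminus S_u)'.$$
After $b$ rounds we have a chain indexed by $u\in2^{-b}\mathbb Z\cap[0,1]$. At a new index, the deviation from proportionality equals the average of the two neighbouring deviations plus one halving error. By induction on the rounds,
$$|m_i(\xi_{S_u}-u\xi)|\le2ib,\qquad \big||S_u\cap C|-u|C|\big|\le4Tb.\tag{5}$$

**Pigeonholing.** The vector $(\lfloor Qm_i(\xi_{S_u}-u\xi)\rfloor)_{i\le r}$ has at most $(4rbQ+1)^r$ possible values. By the choice of $b$, there are more indices than this in $[0,\varepsilon]$. Take two of them, $u<u'$, with the same vector. Put $E=S_{u'}\setminus S_u$ and $\gamma=u'-u\in[2^{-b},\varepsilon]$. Then
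$$|m_i(\xi_E-\gamma\xi)|\le\begin{cases}\varepsilon&i\le r,\\4ib&i>r.\end{cases}$$

Since $m_1(\xi)=0$ and $m_1(\xi_E)$ is an integer, we have $m_1(\xi_E)=0$. Thus $\bar z=z^*+\xi_E$ is a selection. By convexity of $g$, (3) and (4),
$$g(\bar z)\le(1-\gamma)g(z^*)+\gamma g(z^0)+\varepsilon\sum_i\omega_i+4b\varepsilon\le g(z^*)+O(b\varepsilon).$$

**Counting.** Suppose a class has $|C|\ge2^b(3\ell+8Tb)$. By (5) and $2^{-b}\le\gamma\le1/2$, both $C\cap E$ and $C\setminus E$ have at least $3\ell$ elements. The vector $\bar z$ is one on one of these sets and zero on the other. Hence the type of $C$ is flexible.

The classes of non-flexible types therefore contain at most $H$ candidates in total. Outside $D$, the vectors $\bar z$ and $z^0$ agree. ∎

## B Proof of Lemma 3.6

Choose $r'=O(\ln^d(HQ))$, $r'\ge1$, with $H\sum_{i>r'}\omega_i\le\varepsilon$. Define the *state* of $y\in\{0,1\}^R$ to be its Hamming distance from $z^0_R$, together with
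$$\sum_{j\in R}(y_j-z^0_j)\,(\lfloor HQm_i(x_j)\rfloor)_{i\le r'}.$$
The number of states with distance at most $H$ is at most
$$(H+1)(2H^2Q+1)^{r'}=\exp(O(\beta^{(d+1)^2})).$$
The state is additive over flipped coordinates. We can therefore scan $R$, either flipping or keeping each coordinate, and retain one representative of every reachable state with distance at most $H$. Let $\mathcal Y$ be the final set of representatives.

Suppose $y$ and $y'$ have the same such state. They have equally many ones because $m_1\equiv1$. Also $\|y-y'\|_1\le2H$. Hence $|m_i(y-y')|$ is at most $2H/(HQ)=2\varepsilon$ for $i\le r'$, and at most $2H$ otherwise. By (3), $\|V(y-y')\|=O(\varepsilon)$. ∎

## C Proof of Lemma 3.7

Define residual vectors $\rho_i\in\mathbb R^N$ by
$$\rho_{ij}=\begin{cases}m_i(x_j)-\varepsilon(\tau_j)_i&i\le r,\\m_i(x_j)&i>r.\end{cases}$$
Then $\rho_1=0$, $\|\rho_i\|_\infty\le\varepsilon$ for $i\le r$, and $\|\rho_i\|_\infty\le1$ for all $i$.

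Apply Lemma 3.1(b) to $p$. List first the vectors $c_\lambda$, then the indicators of the sets $J_\lambda$ for $\lambda\in\Lambda$, and then $\rho_1,\rho_2,\dots$. Call the result $z'$. By (1), it has the following properties:

- Each $n_\lambda=\langle c_\lambda,z'-p\rangle$ is an integer with $|n_\lambda|\le\ell$.
- The sum over each $J_\lambda$ changes by at most $2\ell$. So $z'$ has at least $\ell$ ones and $\ell$ zeros there.
- For every $i$, $|\langle\rho_i,z'-p\rangle|\le(2\ell+i)\|\rho_i\|_\infty$.

For each $\lambda\in\Lambda$, flip $|n_\lambda|$ coordinates in $J_\lambda$ so that the sum over $J_\lambda$ changes by $-n_\lambda$. These sets are disjoint, and at most $\ell^2$ flips are made. Call the result $z$.

Since $z'-p$ vanishes on $R$, the representations in Step 2 give $\sum_j(z'_j-p_j)\tau_j=\sum_\lambda n_\lambda\lambda$. The flips cancel this sum, so $\sum_j(z_j-p_j)\tau_j=0$. For every $i$, it follows that
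$$|m_i(z-p)|=|\langle\rho_i,z-p\rangle|\le(i+2\ell+\ell^2)\|\rho_i\|_\infty.$$
The case $i=1$ shows that $z$ has exactly $K$ ones. By (3),
$$\|V(z-p)\|\le\varepsilon\sum_{i\le r}(i+3\ell^2)\omega_i+\sum_{i>r}(i+3\ell^2)\omega_i=O(\ell^2\varepsilon).\qquad∎$$

## D Proof of Theorem 3.4

**Regret.** Take $\bar z$ from Lemma 3.5. Let $\Lambda$ be an inclusion-maximal set of its flexible types that is *dissociated*, meaning that all its subset sums are distinct. Counting possible sums gives $2^{|\Lambda|}\le(2|\Lambda|Q+1)^r$, so $|\Lambda|\le\ell$. The algorithm therefore tries this set.

Adding any other flexible type to $\Lambda$ creates two different subsets with equal sums. Exactly one of them contains the new type, because $\Lambda$ is dissociated. Thus every flexible type is a $\{0,\pm1\}$-combination of $\Lambda$, and $R$ contains only candidates of non-flexible types.

By Lemma 3.5, $\bar z_R$ is within distance $H$ of $z^0_R$. Replace it by the representative $y\in\mathcal Y$ from Lemma 3.6. This changes $g$ by $O(\varepsilon)$. The resulting vector is a selection and is unchanged on each $J_\lambda$ with $\lambda\in\Lambda$, so it satisfies (1). By Lemma 3.7, the output satisfies
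$$g(z)\le K\cdot\mathrm{OPT}+O((b+\ell^2)\varepsilon)=K\cdot\mathrm{OPT}+O(\beta^{2d+2}/Q).$$

**Running time.** We use two known results.

- A mixed-integer linear program with $\ell$ integer variables can be solved in time $2^{O(\ell^3)}$ times a polynomial in its size [17, 18].
- One can construct a linear system of size polynomial in $N$ and $\log(1/\delta)$ whose projection onto $(u,h)\in\mathbb R^{N+1}\times\mathbb R$ contains $\{\|u\|\le h\}$ and is contained in $\{\|u\|\le(1+\delta)h\}$ [19].

The vectors $v_j,t$ span at most $N+1$ dimensions, and their coordinates can be computed from the Gram matrix. On $\mathcal P$ we have $g=O(K)$. Taking $\delta=\varepsilon/K$ therefore implements Step 3 as a mixed-integer linear program, with integer variables $\langle c_\lambda,p\rangle$. Only the objective is approximated, so (1) holds exactly. Infeasible programs are skipped.

There are at most $(T+1)^\ell=\exp(O(\beta^{2(d+1)}))$ choices of $\Lambda$. Finding representations takes $3^\ell$ trials per candidate. Up to polynomial factors, each list costs $\exp(O(\beta^{(d+1)^2}))$ and each program costs $\exp(O(\beta^{3(d+1)}))$. All these powers of $\beta$ are at most $\theta$, which proves the first assertion.

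For the second, take an integer $Q\ge3$ with $\ln Q=2(\ln K)^{1/\theta}+O(1)$, and recall that $K\le N$. ∎

## E Proof of Theorem 3.10

**Dyadic rounding.** At level $i$, partition $\mathcal X_d$ into $2\cdot2^{di}$ *cells*. Each is a dyadic cube of side $2^{-i}$ with a fixed label, with boundaries assigned so that the partitions are nested. Let $q$ be the number of monomials in $d$ variables of degree less than $s$.

Given $p\in\mathcal P$ and a finest level $I$, put $p^{I+1}=p$. For $i=I,\dots,0$, obtain $p^i$ from $p^{i+1}$ by applying Lemma 3.1(a) in each level-$i$ cell with more than $q$ fractional coordinates, preserving those $q$ moments. The vector $p^0$ has at most $2q$ fractional coordinates, and their sum is an integer. Round the largest ones up and the others down, preserving this sum, to obtain a selection $z$.

Let $\xi^i=p^i-p^{i+1}$. On every level-$i$ cell $C$, this vector annihilates polynomials of degree less than $s$. The mass of $C$ has been preserved up to this stage, so $\|\xi^i_C\|_1\le2p(C)$. For $i<I$, each of the $2^d$ children of $C$ has at most $q$ fractional coordinates, so also $\|\xi_C^i\|_1\le2^dq$. Consequently,
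$$\sum_C\|\xi^i_C\|_1^2=O(\min(2^{di},K))\qquad(i<I).\tag{6}$$

**Error.** Let $p$ be the continuous optimum, and choose $I=O(\ln(2K))$ with $K2^{-I(s-d/2)}\le1$. Fix $f$ in the unit ball.

By the Bramble–Hilbert lemma [20], Sobolev embedding and scaling, each level-$i$ cell has a polynomial $\pi_C$ of degree less than $s$ with
$$\|f-\pi_C\|_{L^\infty(C)}=O\big(2^{-i(s-d/2)}|f|_{H^s(C)}\big).$$
For noninteger $s$ we use the Slobodeckij seminorm. In either case, $\sum_C|f|^2_{H^s(C)}=O(1)$. By (6) and the Cauchy–Schwarz inequality,
$$\Big|\sum_j\xi^i_jf(x_j)\Big|=O\big(2^{-i(s-d/2)}\min(2^{di},K)^{1/2}\big)\qquad(i<I).$$
Level $I$ contributes $O(K2^{-I(s-d/2)})=O(1)$. The final rounding contributes at most $2q\|f\|_\infty=O(1)$. Taking the supremum over $f$ gives
$$K\cdot\mathrm{MMD}(\mu^z,\mu^p)=O\Big(1+\sum_{i\ge0:\,2^{di}\le K}2^{i(d-s)}+\sqrt K\sum_{i:\,2^{di}>K}2^{-i(s-d/2)}\Big).$$
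This is $O(K^{1-s/d})$, $O(\ln(2K))$ or $O(1)$ in the three respective cases. The triangle inequality completes the proof. ∎

## F Proof of Theorem 3.11

Write the relaxation as a linear program in flows $\gamma_{ij}\ge0$ from source points $i$ to candidates $j$, with
$$\sum_j\gamma_{ij}=K/n,\qquad p_j:=\sum_i\gamma_{ij}\le1.$$
Take an optimal vertex, and let $F=\{j:0<p_j<1\}$.

Each connected component of the support graph contains at most one element of $F$. Otherwise, we could alternately increase and decrease the flow along a simple path between two such elements. Both signs of a small perturbation would be feasible, which is impossible at a vertex.

A component with $c$ source points has total mass $cK/n$. If it contains $j\in F$, then $p_j$ is the fractional part of this mass. We sum over components in two cases.

- If $K=an+\kappa$, then $p_j\le c\kappa/n$. Hence $\sum_{j\in F}p_j\le\kappa$.
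- If $K=an-\kappa$, then $1-p_j\le c\kappa/n$. Hence $\sum_{j\in F}(1-p_j)\le\kappa$.

In both cases, any two vectors in $\mathcal P$ that agree with $p$ outside $F$ are at $\ell_1$ distance at most $2\kappa$. If $\kappa=0$, then $p$ is already a selection.

Otherwise, apply the dyadic rounding of Appendix E, preserving only mass ($q=1$), with $I=\lfloor d^{-1}\log_2\kappa\rfloor$. Measure transport costs in units of $1/K$. Level $i$ moves mass $\|\xi^i\|_1/2$ within cells of diameter $\sqrt d\,2^{-i}$.

Level $I$ costs at most $\kappa\sqrt d\,2^{-I}\le2\sqrt d\,\kappa^{1-1/d}$.

At a level $i<I$, at most $2\cdot2^{d(i+1)}$ coordinates move. Since $d\ge2$, these levels together cost at most
$$\sum_{i<I}2^{d(i+1)}\sqrt d\,2^{-i}\le4\sqrt d\,2^{(d-1)I}\le4\sqrt d\,\kappa^{1-1/d}.$$

The final rounding moves mass at most $1/2$ over distance at most $\sqrt{d+1}$, so it costs at most $\sqrt d$. The total is at most $7\sqrt d\,\kappa^{1-1/d}$. The triangle inequality gives the theorem. ∎

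## G Proof of Theorem 4.1

### G.1 Encoding Label Cover

A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,w)$. An assignment of symbols to vertices satisfies $e$ if $\pi_e(a_u)=a_w$. The *value* is the largest fraction of edges that can be satisfied. We use two standard forms of the PCP theorem, both for biregular graphs of constant degrees and constant alphabets.

- **(LC1)** For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$ [21, 22].
- **(LC2)** For some $\delta_0>0$, 3SAT with $\nu$ clauses reduces in polynomial time to distinguishing value $1$ from value at most $1-\delta_0$ on $\nu\,\mathrm{polylog}\,\nu$ vertices. This is the quasilinear PCP of [23], followed by the usual linear-size degree reduction and clause–variable game.

We may assume that the graph is $D$-regular, with $D$ a multiple of any prescribed constant $c$. Indeed, suppose the left and right degrees are $d_1,d_2$. Make $cd_1$ copies of each left vertex and $cd_2$ copies of each right vertex, and join all copies of adjacent vertices. The degree becomes $cd_1d_2$. Choosing a random copy of each vertex shows that the value is unchanged.

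Let the graph have $M$ vertices, and fix $q\in\mathbb Z_+$. We use one coordinate for each pair $(e,a)$ of an edge and a symbol, and $q$ private coordinates for each vertex. Let $t_u$ be the indicator of the private coordinates of $u$.

Define $v_{u,a}$ by starting from $t_u$ and adding one entry for every incident edge $e$. The entry is $+1$ at $(e,\pi_e(a))$ if $u$ is on the left, and $-1$ at $(e,a)$ if $u$ is on the right. Thus $\|v_{u,a}\|^2=D+q$.

For nonnegative integers $z_{u,a}$, let $n_u=\sum_az_{u,a}$ and
$$\Psi(z)=\Big\|\sum_{u,a}z_{u,a}v_{u,a}-\sum_ut_u\Big\|^2.$$
A satisfying assignment gives $\Psi=0$ using exactly $M$ vectors.

Call an edge *matched* if some pair of symbols used at its endpoints satisfies it. No cancellation occurs in the coordinates of an unmatched edge. Therefore
$$\Psi(z)\ge q\sum_u(n_u-1)^2+\sum_{(u,w)\text{ unmatched}}(n_u+n_w).\tag{7}$$

In each reduction below, an algorithm with regret smaller than the gap between the two optimal values would decide the instance, because we can evaluate its output.

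### G.2 Part (a)

Let $1/\gamma$ be a large integer. Set $L=4/\gamma^2$ and use (LC1) with $\delta=\gamma/L^3$. Arrange that $q=\gamma D$ is an integer.

The source features are the vectors $t_u$, the target features are the vectors $v_{u,a}$, and $K=M$. Use the linear kernel on features, ignoring labels, with $B=(1+\gamma)D$. A selection then has $\mathrm{MMD}^2=\Psi/K^2$. Satisfiable instances have $\mathrm{OPT}=0$.

Suppose the value is at most $\delta$. We claim that every selection has $\Psi\ge(1-2\gamma)DM$. We may assume $\Psi\le DM$. Since $\sum_un_u=M$, inequality (7) gives
$$\sum_un_u^2=M+\sum_u(n_u-1)^2\le2M/\gamma.$$

Give edge $(u,w)$ weight $n_u+n_w$. The total weight is $DM$. Call $u$ *heavy* if $n_u>L$. The edges with a heavy endpoint have total weight at most
$$2D\sum_{u\text{ heavy}}n_u\le\frac{4DM}{\gamma L}=\gamma DM.$$

Now assign to each vertex with $n_u>0$ one of its used symbols, independently and uniformly at random. A matched edge without a heavy endpoint is satisfied with probability at least $L^{-2}$. There are therefore at most $\delta L^2DM/2$ such edges. Each weighs at most $2L$, so their total weight is at most $\gamma DM$.

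The remaining edges are unmatched, and (7) proves the claim. Hence
$$\mathrm{OPT}^2\ge\frac{1-2\gamma}{1+\gamma}\cdot\frac BK,$$
which exceeds $(1-\eta)^2B/K$ for small enough $\gamma$. ∎

### G.3 Parts (b) and (c)

Use (LC2) with $q=1$. Consider an instance of value at most $1-\delta_0$, and any nonnegative integer vector $z$. Let $m$ be the number of vertices with $n_u\ne1$. At least $\delta_0DM/2-Dm$ edges between the other vertices are unmatched. By (7),
$$\Psi(z)\ge m+2D\max(0,\delta_0M/2-m)\ge\delta_0M/2.\tag{8}$$

List the vectors $v_{u,a}$, the vectors $t_u$ and the zero vector as $h_1,\dots,h_{M'}$, where $M'=\Theta(M)$. Assign them to distinct cells of a grid in $[0,1]^d$ with side $\lambda=1/\lceil M'^{1/d}\rceil$. Let $o_i$ be the centre of the cell of $h_i$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$. For a rational $\rho>0$ to be chosen, define
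$$\Phi(\mathbf x)=\sum_i\psi\Big(\frac{\mathbf x-o_i}{\lambda}\Big)h_i,\qquad\phi(\mathbf x,y)=\rho\,\Phi(\mathbf x).$$

Given $K\ge M$, put source items at the centres for the $t_u$ and target items at the centres for the $v_{u,a}$. Add $K-M$ source items and $K-M$ target items at the centre for the zero vector. Then $\mathrm{MMD}=\rho\sqrt\Psi/K$. By (8), the two cases are
$$\mathrm{OPT}=0\qquad\text{and}\qquad\mathrm{OPT}\ge\frac{\rho\sqrt{\delta_0M/2}}K.\tag{9}$$

**Part (b).** The matrix with columns $h_i$ has entries in $\{0,\pm1\}$ and $O(1)$ nonzero entries in each row and column. Thus $\sum_i\langle w,h_i\rangle^2=O(1)$ whenever $\|w\|\le1$. The bumps have disjoint supports, so for every fixed integer $j\ge0$,
$$\|\langle w,\Phi\rangle\|_{H^j(\mathbb R^d)}=O(\lambda^{d/2-j}).$$
The inequality $\|f\|_{H^s}\le\|f\|_{L^2}^{1-s/j}\|f\|_{H^j}^{s/j}$, with $j\ge s$, extends this bound to order $s$.

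The unit ball of the kernel consists of the functions $\rho\langle w,\Phi\rangle$ with $\|w\|\le1$. Assumption 3.9 therefore holds for a suitable $\rho=\Theta(M^{1/2-s/d})$. The gap in (9) becomes $\Omega(M^{1-s/d}/K)$.

If $s\le d$, take $K=M$. If $s>d$, take $K=M^C$ for an integer $C$ with $C\eta>s/d-1$. This proves (b).

**Part (c).** The map $\Phi$ has $O(M)$ coordinates, each bounded by one and taking values in $\{0,\pm1\}$ on the input points. Use them as $m_2,m_3,\dots$, with coefficients equal to $\rho$ times the standard basis vectors. Assumption 3.2 holds for a suitable $\rho=\exp(-O(M^{1/d}))$.

For a formula with $\nu$ clauses, take $K=\max(M,2^{\lceil\nu/\ln\nu\rceil})$. Then $M\le(\ln K)^{1+o(1)}$, so the gap in (9) is at least
$$K^{-1}\exp\big(-(\ln K)^{1/d+o(1)}\big).$$
An algorithm with the regret in (c) would decide the formula in time $K^{O(1)}=2^{o(\nu)}$. By the sparsification lemma [24], this contradicts ETH. ∎

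### G.4 Part (d)

Given a finite subset of $\mathbb Z^2$, join points at distance one. It is NP-hard to decide whether the resulting grid graph can be partitioned into paths on three vertices [25]. Let the graph have $\nu$ vertices, with $3\mid\nu$. After translating its components, we may assume that it lies in $[0,2\nu]^2$.

Embed it in $\mathbb R^d$. Take its $R^d$ translates by $4\nu\{0,\dots,R-1\}^d$, and scale everything by $h=1/(4\nu R)$. Use all $n=\nu R^d$ resulting points as source items with label one, and also as target items. Set $K=n/3$.

By integrality of the transportation polytope, every selection has an optimal plan that assigns three whole source points to each selected candidate. The sum of the three distances is at least $2h$. Equality requires the candidate to coincide with the middle vertex of a path formed by those three points. In every other case the sum is at least $(1+\sqrt2)h$.

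If the graph has a partition into paths, then $\mathrm{OPT}=2h/3$. Otherwise, every copy contains a vertex in a triple for which equality fails. There are then at least $R^d/3$ such triples, so
$$\mathrm{OPT}\ge\frac{2h}3+\frac{(\sqrt2-1)h}{3\nu}\ge\frac{2h}3+\frac1{30\nu^2R}.$$

Since $K\ge R^d$, a regret of $CK^{-1/d-\eta}$ is at most $CR^{-1-d\eta}$. This is below the gap once $R^{d\eta}>30C\nu^2$, which holds for some $R$ polynomial in $\nu$. ∎
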